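# High Breakdown-Point Regression Estimates with Dimension-Free Stability for Known or Normal Carrier Distributions

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

Suppose that two regression samples each contain at most a fraction $\delta<1/2$ of outliers, and that they differ in a fraction $\varepsilon$ of their observations. We study how far apart the two estimates have to be, uniformly in the number $p$ of carriers, as $n/p\to\infty$. The errors have a bounded symmetric unimodal density, and the carriers put mass below $1/2-\delta$ near every hyperplane through the origin.

For a known sub-Gaussian carrier distribution, fixed $\delta$, small $\varepsilon$ and $p\ge\log(1/\varepsilon)$, the optimal order among regression equivariant estimates is $\varepsilon\sqrt{\log(1/\varepsilon)}$. For known distributions with $q>2$ bounded moments, the worst-case order is $\varepsilon^{1-1/q}$. Both orders are attained by a modification of the MM-estimate. For centered normal carriers with unknown covariance and small $\delta$, an affine equivariant version attains $\varepsilon\log(1/\varepsilon)$.

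The new estimates keep the breakdown-point bound and the exact fitting property of the MM-estimate. Under the regression model they coincide with it with probability tending to one, whatever the carriers. The construction is not computationally practical.

*Key words and phrases:* linear model, MM-estimates, qualitative robustness, modulus of continuity, breakdown-point, leverage weights.

*AMS subject classification:* Primary 62F35; Secondary 62J05.

## 1. Introduction

Let $z_i=(y_i,x_i)$, $1\le i\le n$, be i.i.d. observations following the linear model

$$y_i=\theta_0'x_i+u_i .\tag{1.1}$$

The carrier $x_i\in\mathbb R^p$ has distribution $G_0$, and the error $u_i$ is independent of $x_i$ and has distribution $F_0$. Put $r_i(\theta)=y_i-\theta'x_i$, $\Sigma=E(xx')$ and $\|\theta\|=(\theta'\Sigma\theta)^{1/2}$. The Euclidean norm is $|\cdot|$.

Among the requirements which Yohai (1985) placed on a robust estimate of $\theta_0$ are the following:

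(a) high efficiency for normal errors, preferably for every $G_0$;

(b) a high breakdown-point;

(c) little change in the estimate when few observations are changed.

His MM-estimates reconcile (a) and (b); see also Yohai (1987). For (c) he used Hampel's (1971) qualitative robustness, and proved continuity of the MM-functional at the model, without a rate. He also computed sensitivities to a positive fraction of outliers. Those of the MM-estimate do not depend on $p$, whereas those of the optimal bounded influence estimate grow with $p$.

This suggests asking for the best form of (c) that holds in all dimensions. The sample at hand is presumed to contain outliers, so the question should be asked at contaminated samples. Let $d(Z,Z^*)$ be the fraction of indices at which two samples of size $n$ differ. For an estimate $T$ and a sample $Z^0$ from (1.1), define

$$\omega_T(\varepsilon,\delta)=\sup\{\|T(Z)-T(Z^*)\|:\ d(Z,Z^0)\le\delta,\ d(Z^*,Z^0)\le\delta,\ d(Z,Z^*)\le\varepsilon\}.\tag{1.2}$$

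Most earlier work compares a contaminated sample with a clean one.

(i) At the normal model, M-estimates with bounded loss have maximum bias of order $\sqrt\varepsilon$ for every $p$ (Martin, Yohai and Zamar (1989), Yohai and Zamar (1997)).

(ii) Locally linear estimates have gross error sensitivity at least of order $\sqrt p$ (He and Simpson (1993)).

(iii) Projection and depth estimates have bias of order $\varepsilon$ for every $p$ (Maronna and Yohai (1993), Gao (2020)). For (1.2) this gives only the order $\delta$, which does not decrease with $\varepsilon$.

(iv) For a normal mean, Iverson, Kamath, Mouzakis and Smith (2026) consider the case $Z=Z^0$. They find the order $\varepsilon+\sqrt{\varepsilon p/n}$ up to logarithms.

Outlier weights which are stable under replacement were built by Brown, Hopkins and Smith (2023), but they lead to sensitivities that depend on the dimension. General dimension-free extension theorems for maps into Hilbert space stop at the Hölder exponent $1/2$ (Minty (1970), Naor and Rabani (2017)). We know of no earlier regression estimate with a dimension-free bound on (1.2) better than $\sqrt\varepsilon$.

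We show that for a known sub-Gaussian $G_0$, under the conditions in the Summary, the optimal order of (1.2) is $\varepsilon\sqrt{\log(1/\varepsilon)}$. In particular, no regression equivariant estimate is Lipschitz uniformly in $p$. The optimal order can be reached without giving up (a) or (b).

The main tool is a set of leverage weights which changes by $O(\varepsilon)+o(1)$ in mean absolute value, in any dimension, as $n/p\to\infty$. Weights based on density ratios go back to Lindsay (1994) and Markatou, Basu and Lindsay (1998). Gao, Yao and Zhu (2020) obtain robust estimates by discriminating the data from the model. We combine these ideas with the energy increment argument of regularity lemmas; see Tao (2006), Trevisan, Tulsiani and Vadhan (2009), and Dwork and Tankala (2025). Our lower bound combines the trace argument behind (ii) with Lindenstrauss's (1964) device of averaging a nonlinear projection.

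Section 2 defines the estimates and gives their breakdown-point. Section 3 treats stability, Section 4 efficiency and Section 5 lower bounds. All proofs are in Section 6.

## 2. Stabilized MM-estimates

We use two loss functions satisfying the following assumption, which holds for the usual pair of bisquare functions scaled to have maximum one.

**(A)** For $l=0,1$, the function $\rho_l$ is even and twice continuously differentiable, $\rho_l(0)=0$, $\rho_l'>0$ on $(0,m_l)$, and $\rho_l=1$ on $[m_l,\infty)$. Moreover $\rho_1\le\rho_0$ and $\rho_1''(0)>0$.

Say that a function of $x\in\mathbb R^p$ has *complexity at most $t$* if it can be computed from at most $t$ linear forms in $x$ and at most $t$ real constants, in at most $t$ steps. A step adds, subtracts or multiplies two earlier values, or takes the sign of one. Thus minima, maxima and indicators of inequalities cost a bounded number of steps. Let $\mathcal W_j$ be the class of $[0,1]$-valued functions of complexity at most $100^j$, and put

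$$L=\max\{1,\lfloor \log(n/p)/40\rfloor\}.$$

We also need a family $\mathcal Q$ of reference distributions for the carriers. There are two cases.

**Case I.** $\mathcal Q$ consists of one given distribution.

**Case II.** $\mathcal Q$ consists of all centered nonsingular normal distributions.

Fix tuning constants $K,M,\Gamma>1$ and $\tau>0$, and put $N=\lceil2/\tau\rceil$. The *stabilized MM-estimate* (SMM-estimate) $T$ is obtained in three stages.

**Stage 1.** Compute the S-scale of Rousseeuw and Yohai (1984),

$$s=\inf\{\sigma>0:R(\sigma)\le 1/2\},\qquad R(\sigma)=\min_\theta\frac1n\sum_i\rho_0(r_i(\theta)/\sigma).\tag{2.1}$$

If $s=0$, let $T=\hat\theta$ be a vector with the largest number of zero residuals, and stop. Otherwise let $\hat\theta$ be an absolute minimizer of $\sum_i\rho_1(r_i(\theta)/s)$. This is an MM-estimate.

**Stage 2.** Let $G$ be the empirical distribution of the carriers. Put

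$$J(W,Q)=\int W^2\,dG+K\int(1-W)^2\,dQ,\tag{2.2}$$

$$J_j(Q)=\inf_{W\in\mathcal W_j}J(W,Q),\qquad V_j=\sup_{Q\in\mathcal Q}J_j(Q).$$

For $1\le j\le L$, using the carriers only, choose $Q_j\in\mathcal Q$ and $W_j\in\mathcal W_j$ such that

$$J_{j+1}(Q_j)\ge V_{j+1}-1/L,\qquad J(W_j,Q_j)\le J_j(Q_j)+1/L.\tag{2.3}$$

The weight of the $i$-th observation is $w_i=L^{-1}\sum_{j=1}^LW_j(x_i)$.

**Stage 3.** For $0\le k\le N+1$ put

$$\sigma_k=M^ks,\qquad S_k(\theta)=\frac1n\sum_iw_i\,\rho_1(r_i(\theta)/\sigma_k),\qquad \ell_k=\min_\theta S_k(\theta).$$

For $1\le k\le N$, let $\theta_k=\hat\theta$ if $S_k(\hat\theta)\le\ell_k+1/L$, and otherwise let $\theta_k$ minimize $S_k$. Define

$$\alpha_k=(\tau-\ell_{k-1}+\ell_{k+1})_+,\qquad \tilde T=\sum_{k=1}^N\alpha_k\theta_k\Big/\sum_{k=1}^N\alpha_k.\tag{2.4}$$

Finally, $T=\tilde T$ if $|x_i'(\tilde T-\hat\theta)|\le\Gamma s$ for at least half of the indices, and $T=\hat\theta$ otherwise.

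**Remark 2.1.** All the minima exist. Indeed, the vectors of truncated residuals form a bounded finite union of polyhedra, which is compact. Since $w_i\le1$ and $\rho_1\le\rho_0$,

$$\ell_k\le S_k(\hat\theta)\le\frac1n\sum_i\rho_1(r_i(\hat\theta)/s)\le\frac12 .\tag{2.5}$$

Hence $\sum_k\alpha_k\ge N\tau-1\ge1$.

**Remark 2.2.** Estimates are considered only at samples whose carriers span $\mathbb R^p$, and (1.2) is infinite if it involves another sample. Our results hold for all the choices allowed above. By making the choices once on each orbit we make $T$ regression and scale equivariant, and in Case II also affine equivariant.

**Remark 2.3.** For densities $g$ and $g_0$, the unrestricted minimizer of (2.2) is $Kg_0/(g+Kg_0)$. The weighted density is then at most $Kg_0$, and it is an $L_1$-Lipschitz function of $g$. Stage 2 imitates both properties without estimating a $p$-dimensional density. Stage 3 averages over scales at which almost every residual is either very small or very large. At these scales $S_k$ is nearly strongly convex around its minimum.

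We use the addition breakdown-point $\varepsilon^*$ of Donoho and Huber (1983). Let $c_n$ be the largest fraction of the carriers which lie in one hyperplane through the origin.

**Theorem 2.1.** *Assume (A). In both cases, and for any tuning constants:*

*(i) if $c_n<1/2$, then $\varepsilon^*\ge(1-2c_n)/(2-2c_n)$;*

*(ii) if some $\theta$ fits more than half of the observations exactly, then so does $T$.*

For carriers in general position, the bound in (i) tends to $1/2$ as $n/p\to\infty$.

## 3. Qualitative robustness

Fix $0<\delta<1/2$. We need two more assumptions.

**(B)** $F_0$ has a bounded even density $f_0$, which is nonincreasing in $|u|$ and strictly decreasing in $|u|$ near $0$.

**(C)** $\Sigma$ is nonsingular. There are $q>2$ and $\kappa,t_0,\beta>0$ such that, whenever $\|v\|=1$,

$$E|v'x|^q\le\kappa,\qquad G_0(|v'x|\le t_0)\le\tfrac12-\delta-\beta .$$

Centered normal carriers satisfy (C) for every $\delta<1/2$, with constants that do not depend on $p$. Define

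$$\bar G(t)=\sup_{\|v\|=1}G_0(|v'x|>t),\qquad \lambda(\varepsilon)=\int_0^\infty\min\{\varepsilon,\bar G(t)\}\,dt .\tag{3.1}$$

**Theorem 3.1.** *Assume (A), (B) and (C), and let $\mathcal Q=\{G_0\}$. There are tuning constants, depending only on $\rho_0,\rho_1,q,\kappa,t_0,\beta$, and constants $C,c>0$, depending in addition only on $F_0$, with the following property. If $n\ge Cp$, then with probability at least $1-Ce^{-c\sqrt{np}}$,*

$$\omega_T(\varepsilon,\delta)\le C\lambda(\varepsilon)+C\{\log(n/p)\}^{-1/4}\qquad\text{for all }0<\varepsilon\le1.\tag{3.2}$$

Under (C) we have $\lambda(\varepsilon)=O(\varepsilon^{1-1/q})$. For sub-Gaussian carriers we have $\lambda(\varepsilon)=O(\varepsilon\sqrt{\log(1/\varepsilon)})$ as $\varepsilon\to0$. The next theorem does not require $\Sigma$ to be known.

**Theorem 3.2.** *Assume (A) and (B), let $G_0$ be any centered nonsingular normal distribution, and use Case II. There are an absolute constant $\delta_0>0$, tuning constants depending only on $\rho_0,\rho_1$, and constants $C,c>0$ depending in addition only on $F_0$, with the following property. If $n\ge Cp$, then with probability at least $1-Ce^{-c\sqrt{np}}$,*

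$$\omega_T(\varepsilon,\delta_0)\le C\varepsilon\log(e+1/\varepsilon)+C\{\log(n/p)\}^{-1/4}\qquad\text{for all }0<\varepsilon\le1.\tag{3.3}$$

**Remark 3.1.** Let $H_0$ be the model distribution, and let TV denote total variation distance. Suppose that $\mathrm{TV}(H_0,H)+\mathrm{TV}(H,H^*)<\delta$ and $\mathrm{TV}(H,H^*)<\varepsilon$. Samples from $H$ and $H^*$ can then be coupled so that, with probability tending to one, the two estimates differ by at most the right side of (3.2). This is asymptotic qualitative robustness in total variation, on a whole neighborhood of the model and with a modulus independent of $p$.

**Remark 3.2.** The remainder in (3.2) and (3.3) decreases very slowly. We do not prove continuity in the observations for fixed $n$. Nor do we treat small perturbations of all the observations, which the Prohorov metric would allow.

## 4. Asymptotic efficiency

Leverage weights usually cost efficiency when there are good leverage points. Here they do not, even if $\mathcal Q$ is misspecified.

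**Theorem 4.1.** *Assume (A) and (B), and fix any tuning constants. Let $x_1,\dots,x_n$ be arbitrary vectors spanning $\mathbb R^p$, and let (1.1) hold with i.i.d. errors. There are $C,c>0$, depending only on $\rho_0,\rho_1,F_0$ and the tuning constants, such that in both cases*

$$P(T=\hat\theta)\ge1-Ce^{-c\sqrt{np}}\qquad\text{if } n\ge Cp.$$

**Remark 4.1.** Thus $T$ has the limit distribution of the MM-estimate whenever the latter has one. Under the conditions of Theorem 5.1 of Yohai (1985), its efficiency for normal errors does not depend on $G_0$. The choice of $\rho_1$ can bring this efficiency as close to one as desired.

## 5. Lower bounds under contamination

**Theorem 5.1.** *Assume (B), and let $\Sigma$ be finite and nonsingular. Let $1\le k\le p$, and suppose that either*

*(i) $5^k\le\delta/(4\varepsilon)$, or*

*(ii) some $k$ linearly independent linear forms in $x$ take jointly at most $\delta/(4\varepsilon)$ values.*

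*For each $\alpha>0$ there is $n_0$, depending only on $\varepsilon,\delta,\alpha$, with the following property. If $n\ge n_0$ and $T$ is a measurable regression equivariant estimate, then the inequality*

$$\omega_T(\varepsilon,\delta)\le\frac{\varepsilon\sqrt k}{80f_0(0)}\tag{5.1}$$

*cannot hold on an event of probability at least $\alpha$.*

The estimate in this theorem may depend on $G_0$, $F_0$, $\varepsilon$ and $\delta$. In the next statement $\varepsilon$ is fixed, $n/p\to\infty$, and the bounds hold with probability tending to one. The constants do not depend on $\varepsilon$ or $p$.

**Corollary 5.1.** *Assume (A) and (B), fix $0<\delta<1/2$, and use the SMM-estimate of Theorem 3.1.*

*(i) Suppose that (C) holds, $\bar G(t)\le2e^{-t^2/\kappa}$, $\varepsilon\le(\delta/20)^2$ and $p\ge\log(1/\varepsilon)$. Then the SMM-estimate has $\omega_T\le C\varepsilon\sqrt{\log(1/\varepsilon)}$, and every regression equivariant estimate has $\omega_T\ge c\,\varepsilon\sqrt{\log(1/\varepsilon)}$.*

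*(ii) Under (C), the SMM-estimate has $\omega_T\le C\varepsilon^{1-1/q}$. Conversely, for each $q>2$ there are $\kappa,t_0,\beta$ with the following property. For every small $\varepsilon$ some $G_0$ satisfying (C), in a suitable dimension, forces $\omega_T\ge c\,\varepsilon^{1-1/q}$ for every regression equivariant estimate.*

**Remark 5.1.** For normal carriers with unknown covariance, a factor $\sqrt{\log(1/\varepsilon)}$ separates (3.3) from the lower bound. We have not closed this gap, nor extended Theorem 3.2 to all $\delta<1/2$.

## 6. Appendix

We use the following standard facts. For (F1) and (F2), which come from symmetrization, chaining and the bounded differences inequality, see Boucheron, Lugosi and Massart (2013).

**(F1)** Let the $z_i$ be independent, let $a_i\in[0,1]$ be fixed, and let $\mathcal C$ be a class of sets of VC dimension at most $V$. With probability at least $1-e^{-2nt^2}$,
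$$\sup_{A\in\mathcal C}\Big|\frac1n\sum_ia_i\{1_A(z_i)-P(z_i\in A)\}\Big|\le C\sqrt{V/n}+t .$$
Integration over levels extends this to bounded functions whose level sets are in $\mathcal C$.

**(F2)** Let $A$ have probability at least $\alpha$ under a product measure. For $t>0$ we have $P(d(Z,A)>t)\to0$ as $n\to\infty$, at a rate depending only on $\alpha$ and $t$.

**(F3)** If $m\ge k$, then $m$ polynomials of degree at most $D$ in $k$ variables take at most $(8eDm/k)^k$ sign patterns (Warren (1968), Goldberg and Jerrum (1995)).

**(F4)** Let $\lambda_i$ be the eigenvalues of $\Sigma_1^{-1}\Sigma_2-I$. Then $\mathrm{TV}(N(0,\Sigma_1),N(0,\Sigma_2))\ge\frac1{100}\min\{1,(\sum\lambda_i^2)^{1/2}\}$ (Devroye, Mehrabian and Reddad (2018), Theorem 1.1).

**(F5)** Let $Q$ be centered normal, let $U$ be a quadratic form minus its $Q$-mean, and put $\chi=\|U\|_{L_2(Q)}$. Diagonalization gives $Q(|U|>t)\le Ce^{-t/(4\chi)}$. Hence, for $\chi$ below an absolute constant, $\|e^U/E_Qe^U-1-U\|_{L_4(Q)}\le C\chi^2$.

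**Proof of Theorem 2.1.** If $s=0$, some fixed set containing at least half of the observations can be fitted with arbitrarily small residuals. It can therefore be fitted exactly. Conversely, an exact fit of half of the observations gives $s=0$. This proves (ii).

For (i), add $m<n(1-2c_n)$ observations. Since $m<n$, taking $\theta=0$ in (2.1) shows that $s$ stays bounded. By (2.5), or by the preceding paragraph, at least half of the $n+m$ observations satisfy $|r_i(\hat\theta)|\le m_1s$. At least half also satisfy $|x_i'(T-\hat\theta)|\le\Gamma s$.

Each of these two sets contains at least $(n-m)/2>nc_n$ original observations, whose carriers span $\mathbb R^p$. The original sample has finitely many subsets. So $\hat\theta$ and $T-\hat\theta$ stay bounded. ∎

From now on we take $\theta_0=0$ and, except in Theorem 4.1, $\Sigma=I$. This entails no loss of generality. Put

$$\zeta=(p/n)^{1/4},\qquad\gamma=L^{-1/2}.$$

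In the proofs of Theorems 3.1, 3.2 and 4.1 we take $n/p$ large enough that $\zeta\le1/L$ and that $\gamma$ is as small as needed.

Theorems 3.1 and 3.2 are proved together. We set $K=128/\beta^2$. In Case II we take $\delta=\delta_0\le1/8$, $\beta=1/4$, $q=4$, $\kappa=3$ and $t_0=0.1$. In that case $\xi$ denotes any quantity bounded by a universal function of $\delta+1/L$ which tends to zero with its argument. The constants $C,c$ may change from line to line. In Lemmas 3.1 to 3.4 they do not depend on $F_0,M,\tau$ or $\Gamma$.

**Lemma 3.1.** *With probability at least $1-Ce^{-c\sqrt{np}}$, averages over $Z^0$ are within $\zeta$ of their expectations, simultaneously for*

*(i) all functions of $x$ bounded by one and of complexity at most $100^{L+2}$;*

*(ii) the indicators of all Boolean combinations of at most four halfspaces in $(y,x)$.*

**Proof.** There are at most $(36t^2)^t$ ways to arrange $t$ steps. Fix one of them and a point $x$. The linear forms, the constants and a level $a$ make up $t(p+1)+1$ real parameters. Whether the output exceeds $a$ is determined by the signs of at most $(t+1)3^t$ polynomials of degree at most $2^t$ in these parameters.

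By (F3), the level sets have VC dimension at most $Ct^2p$. For $t=100^{L+2}$ we have $t\sqrt{p/n}\le C(p/n)^{3/8}$. The class in (ii) has VC dimension at most $Cp$. Now apply (F1). ∎

Until the end of the proof of Theorems 3.1 and 3.2, $Z^0$ belongs to this event and $Z,Z^*$ are as in (1.2). Stars mark quantities computed from $Z^*$.

A *test of level $j$* is a function $\varphi$ with $|\varphi|\le1$ and complexity at most $50\cdot100^j$. Put $\Delta_j=V_j-V_{j+1}+2/L$. Since $1\ge V_1\ge\dots\ge V_{L+1}\ge0$,

$$\frac1L\sum_{j=1}^L\sqrt{\Delta_j}\le\sqrt3\,\gamma .\tag{6.1}$$

In the next two lemmas we fix $j$ and omit it from $W_j,Q_j,\Delta_j$. We put $\mu=G+KQ$ and $W^\circ=K/(K+1)$. For a space $\mathcal V$ of linear forms, $Q_{\mathcal V}$ is their joint distribution under $Q$.

**Lemma 3.2.** *For every test $\varphi$ of level $j$,*

$$\Big|\int\varphi W\,dG-K\int\varphi(1-W)\,dQ\Big|\le C\sqrt\Delta.\tag{6.2}$$

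*In Case II, for every $U$ as in (F5) and every $\mathcal V$ of dimension at most $2\cdot100^j$,*

$$\Big|\int(1-W)^2U\,dQ\Big|\le C\sqrt\Delta\,\|U\|_{L_2(Q)},\tag{6.3}$$

$$\int(W-W^\circ)^2d\mu\le\xi,\qquad \mathrm{TV}(Q_{\mathcal V},(G_0)_{\mathcal V})\le\xi.\tag{6.4}$$

**Proof.** By (2.3),

$$V_j-\Delta\le J(W,Q)\le J_{j+1}(Q)+\Delta.\tag{6.5}$$

For real $t$, the truncation of $W+t\varphi$ to $[0,1]$ lies in $\mathcal W_{j+1}$, and truncation does not increase $J$. Let $A$ be the expression inside the absolute value in (6.2). Then $2tA+t^2\int\varphi^2d\mu\ge-\Delta$ for all $t$. This gives (6.2).

If $\tilde W\in\mathcal W_j$, then $(W+\tilde W)/2\in\mathcal W_{j+1}$. The parallelogram identity and (6.5) give

$$J(\tilde W,Q)\ge J(W,Q)+\tfrac12\int(\tilde W-W)^2d\mu-2\Delta.\tag{6.6}$$

Let $\tilde Q\in\mathcal Q$ have density $1+a$ with respect to $Q$. We have
$$|(1-\tilde W)^2-(1-W)^2|\,|a|\le\tfrac12(\tilde W-W)^2+2a^2.$$
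Hence (6.6) implies
$$J(\tilde W,\tilde Q)\ge J(W,Q)-2\Delta+K\int(1-W)^2a\,dQ-2K\int a^2dQ .$$
The infimum of the left side over $\tilde W$ is at most $V_j\le J(W,Q)+\Delta$. Therefore
$$K\int(1-W)^2a\,dQ\le3\Delta+2K\int a^2dQ.$$
Take $1+a=e^{tU}/E_Qe^{tU}$, with $\|U\|_{L_2(Q)}=1$ and $t=\pm c\sqrt\Delta$. Then (F5) gives (6.3).

The minimum of $t^2+K(1-t)^2$ is $W^\circ$, attained at $t=W^\circ$. Since $G_0\in\mathcal Q$, Lemma 3.1 gives
$$W^\circ-\delta-\zeta\le V_{j+1}\le V_j\le W^\circ.$$
Thus $\Delta\le\xi$ and $J(W,Q)\ge W^\circ-\xi$. Taking $\tilde W=W^\circ$ in (6.6) proves the first part of (6.4).

Finally,
$$A=\int\varphi(W-W^\circ)\,d\mu+W^\circ\int\varphi\,d(G-Q).$$
With (6.2) and Lemma 3.1, this gives $|\int\varphi\,d(Q-G_0)|\le\xi$ for every test. The set where the density of $Q_{\mathcal V}$ exceeds that of $(G_0)_{\mathcal V}$ is defined by a quadratic inequality. After diagonalization its indicator is seen to be a test. This proves the second part of (6.4). ∎

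The next lemma is the central step. It uses the fact that (6.2) holds for tests complex enough to depend on the weights of both samples.

Put $\gamma_j=\sqrt{\Delta_j}+\sqrt{\Delta_j^*}$ and $\lambda_1(t)=t\log(e+1/t)$. Let $\mathcal V$ be spanned by the linear forms used in $W$ and $W^*$. In Case II write
$$dQ^*_{\mathcal V}/dQ_{\mathcal V}=e^U/E_Qe^U=1+a,$$
with $U$ as in (F5). In Case I put $U=a=0$. Let $\chi=\|U\|_{L_2(Q)}$, let $\bar U$ be the truncation of $U$ to $[-1,1]$, and define

$$Y=W-W^*+W(1-W^*)\bar U.$$

**Lemma 3.3.** *If $\delta_0$ is small enough in Case II, then $\chi\le C\lambda_1(\varepsilon+\gamma_j)$ and $\int|Y|\,d\mu\le C(\varepsilon+\gamma_j)$.*

**Proof.** In Case II, (6.4) and (F4) give $\chi\le\xi$. By (F5) and $|U-\bar U|\le U^2$, we have $\|a-\bar U\|_{L_4(Q)}\le C\chi^2$.

The functions $\varphi=\operatorname{sign}Y$ and $\varphi(1-W^*)\bar U$ are tests, and they depend only on $\mathcal V$. Applying (6.2) to them gives

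$$\int\varphi W\,d\mu=K\int\varphi\,dQ+O(\gamma_j),$$

$$\int\varphi W(1-W^*)\bar U\,d\mu=K\int\varphi(1-W^*)\bar U\,dQ+O(\gamma_j).$$

Now apply (6.2) for $Z^*$ to $\varphi$. Replace $G^*$ by $G$ at a cost $2\varepsilon$, and $dQ^*$ by $(1+\bar U)\,dQ$ at a cost $C\chi^2$. We obtain
$$\int\varphi W^*d\mu=K\int\varphi\,dQ+K\int\varphi(1-W^*)\bar U\,dQ+O(\varepsilon+\gamma_j+\chi^2).$$
Subtracting this from the sum of the two preceding equations yields

$$\int|Y|\,d\mu\le C(\varepsilon+\gamma_j+\chi^2).\tag{6.7}$$

This settles Case I.

In Case II put $b=(1-W)^2-(1-W^\circ)^2$, and define $b^*$ likewise. By (6.4), $W^*-W^\circ$ and $b^*$ have norm at most $\xi$ in $L_2(Q^*)$. They are bounded and depend only on $\mathcal V$, so the same holds in $L_2(Q)$. By (6.3),
$$\int bU\,dQ=O(\gamma_j\chi),\qquad\int b^*(U-E_{Q^*}U)\,dQ^*=O(\gamma_j\chi).$$
Moreover $E_{Q^*}U=\int Ua\,dQ=O(\chi^2)$, and Hölder's inequality gives $|\int b^*Ua\,dQ|\le\xi\chi^2$. Hence
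$$\Big|\int(b^*-b)U\,dQ\Big|\le C\gamma_j\chi+\xi\chi^2.$$

We have the identity
$$b^*-b=(2-W-W^*)Y-g\bar U,\qquad g=(2-W-W^*)W(1-W^*).$$
In $L_2(Q)$, the function $g$ is within $\xi$ of the positive constant $2W^\circ(1-W^\circ)^2$. Also $\int\bar UU\,dQ\ge\chi^2-C\chi^3$. Thus $\int g\bar UU\,dQ\ge c\chi^2$ when $\xi$ is small.

Since $|Y|\le2$, (6.7) and (F5) give
$$\int|Y||U|\,dQ\le\int_0^\infty\min\Big\{\int|Y|\,dQ,\ Ce^{-t/(4\chi)}\Big\}dt\le C\chi\,\lambda_1(\varepsilon+\gamma_j+\chi^2).$$
Altogether $\chi\le C\lambda_1(\varepsilon+\gamma_j)+C\lambda_1(\chi^2)+\xi\chi$. Since $\lambda_1(\chi^2)\le\xi\chi$, the bound on $\chi$ follows. It implies $\chi^2\le C(\varepsilon+\gamma_j)$, and (6.7) finishes the proof. ∎

Put $\Lambda=\lambda(\varepsilon+\gamma)$ in Case I and $\Lambda=\lambda_1(\varepsilon+\gamma)$ in Case II. Both $\lambda$ and $\lambda_1$ are increasing and concave. On bounded intervals they lie between $ct$ and $C\sqrt t$.

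The *weight* of an index set $I$ will mean $n^{-1}\sum_{i\in I}w_i$. Writing $[x]$ for the unit mass at $x$, define

$$\nu=\frac1n\sum_{z_i=z_i^*}|w_i-w_i^*|\,[x_i]+\frac1n\sum_{z_i\ne z_i^*}\big(w_i[x_i]+w_i^*[x_i^*]\big).$$

**Lemma 3.4.** *For all unit vectors $v$ and all $t,D>0$,*

$$\frac1n\sum_{z_i=z_i^0}(1-w_i)\le\frac\beta4,\tag{6.8}$$

$$\frac1n\sum_iw_i\,1(|v'x_i|>t)\le K\bar G(t/2)+C\gamma,\tag{6.9}$$

$$\nu(\mathbb R^p)\le C\Lambda,\qquad\int\min(D|v'x|,1)\,d\nu\le CD\Lambda+C\gamma.\tag{6.10}$$

**Proof.** By (6.1), the triangle inequality and concavity, it suffices to argue at each level $j$, with $\gamma_j$ in place of $\gamma$.

In Case I, $J(W,G_0)\le2$ gives $\int(1-W)\,dG_0\le\sqrt{2/K}=\beta/8$. Then (6.8) follows from Lemma 3.1. In Case II it follows from (6.4).

In both cases $Q(|v'x|>t)\le\bar G(t/2)$. In Case II this is because (6.4) and (F4) give $E_Q(v'x)^2\le4$. Thus (6.2) implies (6.9).

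Next,
$$|W-W^*|\le W|\bar U|+\min(|Y|,W+W^*).$$
So at level $j$ the measure $\nu$ is at most $W|\bar U|\,G+\tilde\nu$, where $\tilde\nu\le WG+W^*G^*$. By Lemma 3.3, $\tilde\nu$ has mass at most $C(\varepsilon+\gamma_j)$. By (6.9),
$$\int\min(D|v'x|,1)\,d\tilde\nu=D\int_0^{1/D}\tilde\nu(|v'x|>t)\,dt\le CD\lambda(\varepsilon+\gamma_j)+C\gamma_j .$$

In Case I this proves (6.10). In Case II we have $\lambda\le C\lambda_1$. Also, (6.2) and the Cauchy–Schwarz inequality give
$$\int W|\bar U|\,dG\le C\chi+C\gamma_j,\qquad\int W|\bar U|\min(D|v'x|,1)\,dG\le CD\chi+C\gamma_j.$$
Lemma 3.3 bounds $\chi$ as required. ∎

**Lemma 3.5.** *We have $c\le s\le C$ and $|s-s^*|\le C\varepsilon$.*

**Proof.** Let $t_1=\beta/(16f_0(0))$. By Lemma 3.1 and $\delta\le1/2-\beta$, for every $\theta$ at least a fraction $1/2+3\beta/4$ of the $|r_i(\theta)|$ exceed $t_1$. Hence $s\ge t_1/m_0$. Also $R(\sigma)\le\delta+E\rho_0(u/\sigma)+\zeta<1/2$ for large $\sigma$. So $s\le C$, and $R(s)=1/2$ by continuity.

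Suppose $s<s^*$, and let $\theta$ attain $R(s)$. Choose $m<m_0$ with $\rho_0(m)=1/(1+\beta)$. At most a fraction $1/2+\beta/2$ of the $|r_i(\theta)|$ exceed $ms$. Thus at least a fraction $\beta/4$ lie in $(t_1,ms]$.

For these indices and $s\le\sigma\le s^*$, the ratio $|r_i(\theta)|/\sigma$ stays in a fixed compact subset of $(0,m_0)$. Therefore $R(s^*)\le1/2-c(s^*-s)$. On the other hand $R(s^*)\ge R^*(s^*)-\varepsilon=1/2-\varepsilon$. ∎

**Lemma 3.6.** *There are $B,b_0>0$ and tuning constants $\tau,M,\Gamma$, none depending on $F_0$, such that:*

*(i) $|\theta_k|\le B\sigma_k$ for $1\le k\le N$, and $T=\tilde T$;*

*(ii) if $\alpha_k>0$, then $|\theta_k|\le b_0\sigma_k/4$;*

*(iii) if $\alpha_k>0$, then for $|\theta|\le b_0\sigma_k/2$,*
$$S_k(\theta)-S_k(\theta_k)\ge c\,|\theta-\theta_k|^2/\sigma_k^2-C\gamma.$$

**Proof.** For a unit vector $v$, let $I_v$ be the set of indices with $z_i=z_i^0$ and $|v'x_i|>t_0$. By (C), Lemma 3.1 and (6.8), $I_v$ has weight at least $1/2+\beta/2$. Consequently,

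$$S_k(\theta)\le\tfrac12+\tfrac\beta4\ \Longrightarrow\ \{i\in I_v:|r_i(\theta)|<m_1\sigma_k\}\text{ has weight at least }\tfrac\beta4 .\tag{6.11}$$

Take $v=\theta/|\theta|$ and suppose $t_0|\theta|>m_1\sigma_k$. Since $f_0(u)\le1/(2|u|)$, under the model
$$P(|v'x|>t_0,\ |y-\theta'x|<m_1\sigma_k)\le\frac{m_1\sigma_k}{t_0|\theta|-m_1\sigma_k}.$$
Under the hypothesis of (6.11), Lemma 3.1 shows that this probability is at least $\beta/8$. So that hypothesis implies $|\theta|\le B\sigma_k$, with $B=m_1(1+8/\beta)/t_0$.

By (2.5), this applies to $\theta_k$ and to every minimizer of $S_k$. With $k=0$ it gives $|\hat\theta|\le Bs$. Hence $|\tilde T-\hat\theta|\le2BM^Ns$. Once $\tau$ and $M$ are fixed, take $\Gamma=2BM^N\sqrt{2/\beta}+1$. Chebyshev's inequality and Lemma 3.1 then show that $T=\tilde T$. This proves (i).

Now let $\alpha_k>0$, and let $\theta^\circ$ minimize $S_{k-1}$. Then $|\theta^\circ|\le B\sigma_k/M$. Put $e_i=r_i(\theta^\circ)/\sigma_k$. Call $i$ *inner* if $|e_i|<m_1/M$, *outer* if $|e_i|>\sqrt M$, and *middle* otherwise. We have
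$$\frac1n\sum_iw_i\{\rho_1(Me_i)-\rho_1(e_i/M)\}\le\ell_{k-1}-\ell_{k+1}<\tau.$$
Every expression in braces is nonnegative. For large $M$ it is at least $1/2$ at the middle indices. So these have weight at most $2\tau$. By (6.11) for $k-1$, the inner indices in any $I_v$ have weight at least $\beta/4$. Define
$$\Psi(b)=S_k(\theta^\circ+\sigma_kb)=\frac1n\sum_iw_i\,\rho_1(e_i-b'x_i).$$

*Convexity.* Choose $u_0>0$ such that $\rho_1''\ge\rho_1''(0)/2$ on $[-2u_0,2u_0]$. Take $M$ with $m_1/M\le u_0$ and $\sqrt M\ge m_1+u_0$. Let $|b|,|\tilde b|\le b_0$, and write $b-\tilde b=Dv$ with $|v|=1$.

Call $i$ *exceptional* if it is middle or if $\max(|b'x_i|,|\tilde b'x_i|)>u_0$. By (6.9) and $\bar G(t)\le t^{-2}$, the exceptional indices have weight at most
$$\pi=2\tau+8Kb_0^2/u_0^2+C\gamma.$$

Consider the $i$-th term of $\Psi(b)+\Psi(\tilde b)-2\Psi((b+\tilde b)/2)$, without its factor $w_i/n$.

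- For a nonexceptional inner index it is at least $\rho_1''(0)D^2(v'x_i)^2/8$.
- For a nonexceptional outer index it is zero.
- For an exceptional index it is at least $-C\min\{D^2(v'x_i)^2,1\}$.

By (6.9), the total loss from the exceptional indices is at most
$$CD^2\int_0^\infty t\min\{\pi,K\kappa(t/2)^{-q}\}\,dt+C\gamma\le CD^2\pi^{1-2/q}+C\gamma.$$
The gain from the inner indices is at least $\rho_1''(0)t_0^2(\beta/4-\pi)D^2/8$. These constants do not depend on $M$ or $\tau$. We may thus fix $b_0$ so small that, for all small $\tau$ and $\gamma$,

$$\Psi(b)+\Psi(\tilde b)-2\Psi\big((b+\tilde b)/2\big)\ge c|b-\tilde b|^2-C\gamma\qquad(|b|,|\tilde b|\le b_0).\tag{6.12}$$

*Localization.* Write $\theta_k=\theta^\circ+\sigma_kb$, so that $|b|\le2B$. Let $w_{\rm out}$ be the weight of the outer indices. Then
$$\Psi(0)\le w_{\rm out}+2\tau+\rho_1(m_1/M).$$
Apply (6.9) to the outer indices, and use the inner indices of $I_{b/|b|}$. This gives
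$$\Psi(b)\ge w_{\rm out}-\frac{16KB^2}{(\sqrt M-m_1)^2}-C\gamma+\frac\beta4\,\rho_1\big((t_0|b|-m_1/M)_+\big).$$
Since $\Psi(b)\le\Psi(0)+1/L$, we can fix $\tau$ small and $M$ large so that $|b|\le b_0/8$ and $B/M\le b_0/8$. This proves (ii).

If $|\theta|\le b_0\sigma_k/2$, then $\theta=\theta^\circ+\sigma_k\tilde b$ with $|\tilde b|\le b_0$. Also $\Psi((b+\tilde b)/2)\ge\Psi(b)-1/L$. So (6.12) gives (iii). ∎

**Proof of Theorems 3.1 and 3.2.** By Lemmas 3.5 and 3.6, all the $\sigma_k$ lie in $[c,C]$, and all the $\theta_k$ and $T$ are bounded by $C$. We may therefore assume that $\varepsilon$ is small enough for $1/2\le s/s^*\le2$.

Suppose that $\alpha_k>0$ and $\alpha_k^*>0$. Write $\theta_k^*-\theta_k=Dv$ with $|v|=1$. By Lemma 3.6(ii), part (iii) applies to $S_k$ at $\theta_k^*$ and to $S_k^*$ at $\theta_k$. Adding the two inequalities gives

$$cD^2-C\gamma\le\frac1n\sum_iw_i\,h_{\sigma_k}(z_i)-\frac1n\sum_iw_i^*\,h_{\sigma_k^*}(z_i^*),\tag{6.13}$$

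where
$$h_\sigma(z)=\rho_1\Big(\frac{y-x'\theta_k^*}{\sigma}\Big)-\rho_1\Big(\frac{y-x'\theta_k}{\sigma}\Big).$$

The functions $\rho_1(u)$ and $u\rho_1'(u)$ are bounded and Lipschitz. With Lemma 3.5 this gives
$$|h_{\sigma_k}|\le C\min(D|v'x|,1),\qquad|h_{\sigma_k}-h_{\sigma_k^*}|\le C\varepsilon\min(D|v'x|,1).$$
By (6.9) and (6.10), the right side of (6.13) is at most $CD\Lambda+C\gamma$. Hence

$$|\theta_k-\theta_k^*|\le C\Lambda+C\sqrt\gamma.\tag{6.14}$$

For every $k$ and $\theta$ we have $|S_k(\theta)-S_k^*(\theta)|\le\nu(\mathbb R^p)+C\varepsilon\le C\Lambda$. The same bound then holds for $|\ell_k-\ell_k^*|$ and $|\alpha_k-\alpha_k^*|$. Put $a_k=\alpha_k/\sum_l\alpha_l$. By Remark 2.1, $|a_k-a_k^*|\le C\Lambda$. Therefore, by (6.14),
$$|T-T^*|\le\sum_k\min(a_k,a_k^*)\,|\theta_k-\theta_k^*|+C\sum_k|a_k-a_k^*|\le C\Lambda+C\sqrt\gamma.$$

By subadditivity, $\Lambda\le\lambda(\varepsilon)+C\sqrt\gamma$ in Case I, and likewise with $\lambda_1$ in Case II. Since $\sqrt\gamma=L^{-1/4}$, both theorems follow. ∎

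**Proof of Theorem 4.1.** Put $g_{l,\sigma}(t)=E\rho_l((u-t)/\sigma)$. By (B), $f_0(u)=\int1(|u|<a)\,\Pi(da)$ almost everywhere, where $\Pi$ is a finite measure charging every interval $(0,a)$. For $t\ge0$,
$$g_{l,\sigma}'(t)=\int\Big\{\rho_l\Big(\frac{a+t}\sigma\Big)-\rho_l\Big(\frac{a-t}\sigma\Big)\Big\}\Pi(da)\ge0,$$
and $g_{l,\sigma}''(0)=(2/\sigma)\int\rho_l'(a/\sigma)\,\Pi(da)>0$. So, uniformly for $\sigma$ in compact subsets of $(0,\infty)$,

$$c\min(t^2,1)\le g_{1,\sigma}(t)-g_{1,\sigma}(0)\le C\min(t^2,1).\tag{6.15}$$

The weights do not depend on the errors. By (F1), with the stated probability,
$$\Big|\frac1n\sum_ia_i\{\rho_l(r_i(\theta)/\sigma)-g_{l,\sigma}(\theta'x_i)\}\Big|\le\zeta$$
for all $\theta,\sigma,l$, both for $a_i=1$ and for $a_i=w_i$.

On this event $|R(\sigma)-g_{0,\sigma}(0)|\le\zeta$, so $c\le s\le C$. Comparing $\hat\theta$ with $0$ and using (6.15), we obtain $n^{-1}\sum_i\min\{(\hat\theta'x_i)^2,1\}\le C\zeta$. A second use of (6.15) gives
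$$S_k(\hat\theta)\le g_{1,\sigma_k}(0)\,\frac1n\sum_iw_i+C\zeta\le\ell_k+C\zeta.$$
For large $n/p$ we have $C\zeta\le1/L$. Then every $\theta_k$ equals $\hat\theta$, and so does $T$. ∎

**Proof of Theorem 5.1.** Let $\tilde x$ and $T^{(k)}$ consist of the first $k$ coordinates of $x$ and $T$. In case (ii), rotate the coordinates so that $\tilde x$ takes at most $\delta/(4\varepsilon)$ values. In both cases $k\le\delta/(4\varepsilon)$.

Let $\mathcal N$ be a $1/2$-net of the unit sphere of $\mathbb R^k$ with at most $5^k$ points. Its convex hull contains the ball of radius $1/2$.

*A finite decomposition.* We can write
$$\tilde x=\sum_{j=1}^m b_j(x)\,a_j,\qquad m\le\frac{\delta}{4\varepsilon},\qquad\sum_j|a_j|\,E|b_j|\le2E|\tilde x|\le2\sqrt k,$$
with $a_j\in\mathbb R^k$ and measurable real functions $b_j$. In case (i), take $\{a_j\}=\mathcal N$ and $b_j\ge0$ with $\sum_jb_j=2|\tilde x|$. In case (ii), take the values of $\tilde x$ and their indicators. Discard null terms and rescale so that $E|b_j|=\varepsilon/(2f_0(0))$. Then

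$$\sum_j|a_j|\le4f_0(0)\sqrt k/\varepsilon.\tag{6.16}$$

For $t\in[0,2]^m$, let $H_t$ be the distribution with $x\sim G_0$ and $y=\sum_jt_jb_j(x)+u$. A shift of $F_0$ by $a$ changes it by at most $f_0(0)|a|$ in total variation. Hence

$$\mathrm{TV}(H_t,H_{\tilde t})\le\frac\varepsilon2\sum_j|t_j-\tilde t_j|,\qquad \mathrm{TV}(H_t,H_0)\le\frac\delta4.\tag{6.17}$$

*Concentration.* Let $\omega$ be the right side of (5.1). Suppose that (5.1) holds on a set $\mathcal A$ of samples of probability at least $\alpha$. Below, the terms $o(1)$ depend only on $n,\varepsilon,\delta,\alpha$.

By (F2), (6.17) and coupling, a sample $Z$ from $H_t$ satisfies $d(Z,\mathcal A)\le3\delta/4$ with probability $1-o(1)$. Since $\varepsilon\le\delta/4$, for such a sample

$$d(Z,Z^*)\le\varepsilon\ \Longrightarrow\ |T(Z)-T(Z^*)|\le\omega.\tag{6.18}$$

For $v\in\mathcal N$, apply (F2) to the two sets where $v'T^{(k)}$ is at least, and at most, its median under $H_t$. By (6.18), with probability $1-o(1)$ each $v'T^{(k)}$ is within $\omega$ of its median. Thus $T^{(k)}$ lies with probability $1-o(1)$ in a fixed set $E_t$ of diameter at most $4\omega$.

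Let $\mu(t)$ be the centroid of
$$\{a\in\mathbb R^k:\ P_t(|T^{(k)}-a|<5\omega)>1/2\}.$$
This set is open and contains $E_t$. Each of its points is within $9\omega$ of every point of $E_t$, and hence so is $\mu(t)$.

If $\sum_j|t_j-\tilde t_j|\le1$, then (6.17), (6.18) and coupling show that $E_t$ and $E_{\tilde t}$ contain points at most $\omega$ apart. Therefore

$$|\mu(t)-\mu(\tilde t)|\le19\,\omega.\tag{6.19}$$

Let $A\theta=(a_j'\theta)_{j\le m}$ for $\theta\in\mathbb R^k$. Replacing $t$ by $t+A\theta$ adds $\theta'\tilde x$ to $y$. Regression equivariance thus gives $\mu(t+A\theta)=\mu(t)+\theta$.

*Averaging.* The function $\mu$ is bounded and measurable. For $t\in(0,1)^m$ put
$$\bar\mu(t)=\int_{[0,1]^m}\mu(t+\tilde t)\,d\tilde t.$$
By (6.19), $\bar\mu$ is Lipschitz with constant $19\omega$ in each coordinate. Also $\bar\mu(t+A\theta)=\bar\mu(t)+\theta$ for small $\theta$.

By Rademacher's theorem $\bar\mu$ has a point of differentiability. There $\sum_j(\partial_j\bar\mu)\,a_j'=I_k$. Taking traces and using (6.16),
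$$k=\sum_ja_j'\,\partial_j\bar\mu\le19\,\omega\cdot\frac{4f_0(0)\sqrt k}{\varepsilon}=\frac{76}{80}\,k.$$
This is a contradiction. ∎

**Proof of Corollary 5.1.** The upper bounds follow from (3.1) and (3.2). For the lower bound in (i), apply Theorem 5.1(i) with $k=\min\{p,\lfloor\log_5(\delta/(4\varepsilon))\rfloor\}\ge c\log(1/\varepsilon)$.

For (ii), draw $m=\lceil C_1k^{q/2}\rceil$ independent standard normal vectors $g_j\in\mathbb R^k$, where $C_1$ is large. Let $G_0$ be their empirical distribution. Chevet's inequality (Vershynin (2018), Section 8.7) gives
$$E\sup_{|v|=1}\Big(\sum_j|v'g_j|^q\Big)^{1/q}\le C_q(\sqrt k+m^{1/q}).$$
By (F1), with high probability $G_0$ gives every slab nearly its normal probability.

So some realization has $q$-th moments bounded above, second moments bounded below, and the small-ball property in (C). The constants depend only on $q$ and $\delta$. Take the largest $k$ with $m\le\delta/(4\varepsilon)$, so that $\sqrt k\ge c\,\varepsilon^{-1/q}$. Now apply Theorem 5.1(ii) with $p=k$. ∎
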